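# Convergence of a stable ReLU network at all forecast times for periodic advection

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on the weights can keep an auto-regressive network bounded, but they do not keep its forecast accurate. We show that both properties can hold for unlimited time, for advection at constant speed in one dimension. We construct a seven-point residual block with twelve ReLU units per cell, valid for Courant numbers up to $1/4$; larger steps stack several blocks. It is conservative, satisfies a maximum principle and does not increase total variation. It uses no latent variable and no preparation of the data. In exact arithmetic, for every periodic datum of bounded variation, its $L^1$ error is $O(\sqrt{\Delta x})$ uniformly over all times, and this rate is sharp over that class.

Després and Lagoutière conjectured time-uniform accuracy for their anti-diffusive scheme. We show that on the whole line this fails for a smooth monotone datum, for their scheme at every Courant number in $(0,1)\setminus\{1/2\}$, and also for ours. Finally, at irrational Courant numbers, a convolutional network with fixed stencil and channel number, bounded orbits and an affine decoder cannot converge uniformly in time if its latent step is nonexpansive in an $\ell^p$ norm.

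## 1 Introduction and motivation

Many learned solvers for evolution equations apply one map repeatedly to its own output (Li et al., 2021; Brandstetter et al., 2022). Their errors accumulate, and long forecasts often diverge. One remedy is to build stability into the architecture, by analogy with numerical schemes (Haber and Ruthotto, 2017) or through nonexpansive layers (Meunier et al., 2022).

Migus et al. (2023) proved that an implicit ResNet with constrained triangular weights has bounded forecasts. On the periodic advection equation, however, their forecasts are bounded and inaccurate. They leave open how to obtain convergence together with stability at long range. We study this question for the same equation,

$$\partial_t u+c\,\partial_x u=0,\qquad u(\cdot,0)=u_0,\qquad c>0. \tag{1}$$

The question is also an old one in numerical analysis. For monotone schemes and data of bounded variation, the classical error bound is of order $\sqrt{t\,\Delta x}$ (Kuznetsov, 1976). It is easy to remove the dependence on $t$ with a global Fourier transform, or with a counter that shifts the data by whole cells. The difficulty is to do so with one local map acting on the cell averages alone, as a convolutional auto-regressive network does.

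Two lines of work come closest. In the first, Després and Lagoutière (2001) studied the limited downwind scheme, which is equivalent to the Ultra-Bee limiter of Roe (1985). They proved a time-uniform error bound for prepared data, made of sufficiently wide plateaus. They conjectured that the error does not grow with time for general data either. Aguillon and Guihéneuf (2019) showed that monotone profiles can collapse to one jump at Courant number $1/2$. They analysed a special configuration at other Courant numbers and left the conjecture open. In the second line, Biswas and Seibold (2020) showed that convergence on an infinite horizon fails for the linear schemes they consider. They obtained it with nonlinear jet schemes, which store derivatives as additional unknowns.

We prove three results.

1. A small ReLU block, obtained by adding one correction to the limited downwind flux, converges uniformly in time for all periodic data of bounded variation (Theorem 2.1). To our knowledge, this is the first such result for a translation-invariant scheme with fixed stencil acting only on unprepared cell averages.
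2. Its rate is sharp, and the restriction on the domain cannot simply be dropped. The same example disproves time-uniform convergence of the Després–Lagoutière scheme on the line, for Courant numbers other than $1/2$ (Theorem 3.1).
3. At irrational Courant numbers, nonexpansive convolutional networks of fixed stencil and channel number, with bounded orbits and affine decoder, cannot achieve the first result (Theorem 3.2).

## 2 Method

### 2.1 Stability and convergence analysis

Let $\nu=c\Delta t/\Delta x$ be the Courant number. We identify a sequence $(u_j^n)_{j\in\mathbb Z}$ with the function $U^n$ equal to $u^n_j$ on the cell $((j-1)\Delta x,j\Delta x]$. When an initial function $u_0$ is given, $u^0$ is the sequence of its cell averages. For periodic data, the period $\ell$ is a multiple of $\Delta x$, and all sums, norms and total variations (TV) are taken over one period.

**Definition 2.1 (Convergence uniformly in time).** A scheme converges uniformly in time for $u_0$ if
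$$\lim_{\Delta x\to0}\ \sup_{n\ge0}\ \|U^n-u_0(\cdot-cn\Delta t)\|_{L^1}=0 .$$

Let $\operatorname{mm}$ be the minmod function. It returns its argument of smallest modulus if all arguments have the same strict sign, and $0$ otherwise. Our block maps $u$ to $u'$ as follows:

$$
\begin{aligned}
d_j&=u_{j+1}-u_j,\\
m_j&=\operatorname{mm}\big(\nu d_j,\ (1-\nu)d_{j-1}\big),\qquad s_j=\nu d_j-m_j,\\
e_j&=\operatorname{mm}\big(m_j+\tfrac12s_{j-1},\ d_j,\ d_{j+1}-2d_j,\ 2d_{j+1}-d_{j+2}\big),\\
a_j&=m_j-e_j,\\
u_j'&=u_j-\nu d_{j-1}-a_j+a_{j-1}.
\end{aligned}\tag{2}
$$

Setting $e_j=0$ gives the Després–Lagoutière scheme.

**Theorem 2.1 (Convergence theorem).** Let $0<\nu\le1/4$.

1. The block (2) is conservative and does not increase total variation. Each $u_j'$ lies between the minimum and the maximum of $u_{j-2},u_{j-1},u_j$.
2. Suppose that $u^0$ has $K<\infty$ nonzero increments, or is periodic with $K$ nonzero increments per period. Then
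$$\sup_{n\ge0}\|U^n-U^0(\cdot-cn\Delta t)\|_{L^1}\le6\sqrt K\,\Delta x\,\mathrm{TV}(u^0).$$
3. For every $\ell$-periodic $u_0$ of bounded variation,
$$\sup_{n\ge0}\|U^n-u_0(\cdot-cn\Delta t)\|_{L^1}\le7\,\mathrm{TV}(u_0)\sqrt{\ell\,\Delta x}.$$

Part 1 gives stability in the $L^\infty$ norm, in the sense of Migus et al. (2023), with constant $1$.

The proof is in Appendix A. We regard the increments $d_j$ as masses and group them into packets occupying at most two neighbouring sites. Conservation moves the barycentre of an isolated packet at the exact speed. Apart from cancellations between opposite signs, errors arise only when a packet passes mass to its neighbour, and they are bounded by the mass passed.

Mass is always passed to the right, and the correction $e_j$ ensures that no packet ever splits. Each unit of mass therefore changes packet fewer than $K$ times during the entire forecast. This is why $K$ takes the place of the number of time steps in the error bound.

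### 2.2 Implementation

**Network architecture.** With $z=\operatorname{ReLU}(y-x)$, one has
$$\operatorname{mm}(x,y)=\operatorname{ReLU}(y-z)-\operatorname{ReLU}(-x-z).$$
Minmod is associative, so (2) uses four binary minmods per cell. It is thus a convolutional residual block with skip connections, twelve ReLU units per cell and stencil $u_{j-3},\dots,u_{j+3}$. Its weights depend only on $\nu$. Unlike the network of Migus et al., it is explicit and has no encoder.

**Large time steps.** For any $\nu>0$, compose $\lceil4\nu\rceil$ blocks with Courant number $\nu/\lceil4\nu\rceil$. The error bounds are unchanged. The advection experiment of Migus et al. has $\nu=25/(2\pi)$ and requires sixteen blocks.

**Data.** One exact training pair determines the only parameter. On $L\ge3$ cells, a time step multiplies the first Fourier coefficient of the cell averages of $\cos(2\pi x/\ell)$ by $e^{-2\pi i\nu/L}$, which identifies $\nu\in(0,L)$. Using an estimate $\hat\nu>0$ adds at most $n|\hat\nu-\nu|\Delta x\,\mathrm{TV}(u_0)$ to the error at step $n$.

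## 3 Sharpness and comparison with other methods

**Anti-diffusive schemes.** The next result applies both to our block and to the scheme that it modifies.

**Theorem 3.1 (Sharpness, and failure on the line).** Consider either (2) with $0<\nu\le1/4$, or the Després–Lagoutière scheme with $\nu\in(0,1)\setminus\{1/2\}$.

1. For the bounded, increasing, analytic function
$$u_0(x)=\int_{-\infty}^x\frac{4(y-\sin y)}{y^3}\,dy,$$
one has $\displaystyle\liminf_{\Delta x\to0}\ \sup_{n\ge0}\|U^n-u_0(\cdot-cn\Delta t)\|_{L^1(\mathbb R)}>0$.
2. There is $c_\nu>0$ such that, on every sufficiently fine periodic grid, some nonconstant datum $v_0$ has error at least $c_\nu\mathrm{TV}(v_0)\sqrt{\ell\Delta x}$ at some time. This datum depends on the grid.

For the datum in part 1, both schemes remain in a linear regime for about $\Delta x^{-2}$ steps and follow a backward heat equation. The proof is in Appendix B.1.

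**Nonexpansive networks.** A stronger form of stability asks that no step increase the distance between two states. Consider a periodic grid of $L$ cells with $M$ latent channels, and a latent step
$$F(z)_j=f(z_{j-R},\dots,z_{j+R}),\qquad z\in(\mathbb R^M)^L.$$
The function $f$ may have any depth, width and activations, and may depend on the grid. The forecast is $\hat u^n=D(F^nz^0)$, where the decoder $D$ is affine and commutes with translations. The encoder producing $z^0$ is arbitrary.

**Theorem 3.2 (Obstruction for nonexpansive networks).** Let $\nu$ be irrational, $q=(M+1)(RM+1)$ and $L>2q$. Suppose that $F$ has a bounded orbit and is nonexpansive in $\ell^p$ for some $1\le p\le\infty$. Then there is $k\in\{1,\dots,q\}$ such that, for every $z^0$,
$$\liminf_{N\to\infty}\frac1{NL}\sum_{n=0}^{N-1}\sum_{j=1}^L\Big|\hat u^n_j-\cos\frac{2\pi k(j-n\nu)}L\Big|^2\ge\frac12 .$$

The value $1/2$ is the error of the zero forecast. One of the first $q$ modes is therefore lost completely, however fine the grid is. The proof is in Appendix B.2.

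**Discussion.** Boundedness of the forecast and non-amplification of errors coincide for linear schemes, but they have different consequences here. With fixed stencil and channel number, the first is compatible with convergence at all times. The second, imposed at each step as in Theorem 3.2, excludes it.

## 4 Conclusion

A fixed, small ReLU network can be stable and forecast periodic advection with an error that vanishes with the mesh, uniformly over all times. The proof rests on a constraint that limits the total number of error-producing exchanges, and uses no contraction estimate.

The result concerns one dimension, constant speed and exact arithmetic. The proof uses exact zeros among the increments, so it gives no guarantee under persistent rounding errors. We also do not decide whether the uncorrected Després–Lagoutière scheme converges uniformly in time for periodic data when $\nu\ne1/2$. By Theorem 3.1, its rate over that class could not exceed $1/2$.

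## A Details on the convergence analysis

### A.1 Definitions and notations

In this appendix $0<\nu\le1/4$, and we rescale so that $\Delta x=1$. The derivative of $U^n$ is then $\sum_jd_j^n\delta_j$. A prime on a sequence denotes its value after one step. Set
$$G_j=u_j-u_j'=\nu d_{j-1}+a_j-a_{j-1}=s_{j-1}+e_{j-1}+a_j .$$
Then $d_j'=d_j+G_j-G_{j+1}$, which expands to
$$d_j'=\big((1-\nu)d_j-m_{j+1}\big)+\big(s_{j-1}+2m_j-2e_j\big)+e_{j-1}+e_{j+1}. \tag{3}$$
We write $d'=\Psi(d)$.

Suppose that $d\ge0$. The definitions give
$$0\le m_j\le\min(\nu d_j,(1-\nu)d_{j-1}),\quad 0\le s_j\le\nu d_j,\quad 0\le e_j\le\min(m_j+\tfrac12s_{j-1},d_j). \tag{4}$$
The four terms in (3) are therefore nonnegative, so $\Psi(d)\ge0$. Since $a_j\ge-s_{j-1}/2$, we also have $G_j\ge|a_j|$. If $d_{j-1}=0$, then $s_{j-1}=e_{j-1}=m_j=e_j=0$, so $G_j=a_j=0$.

**Definition A.1.** Let $d\ge0$. A site $j$ is *advancing* if $s_j>0$ and $d_{j+1}\le d_j$. Set $H_j=1$ if $d_j=0$ or $j+1$ is advancing, and $H_j=0$ otherwise. Define
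$$J_j=\{k\in\mathbb Z:\ j+H_j\le k\le j+H_{j+1}\},\qquad g_j=G_j-H_jd_j'.$$
For a differentiable function $\psi$, let $\eta_j(\psi)=g_j\psi(j)-a_j\,\partial_x\psi(j)$.

The sets $J_j\subset\{j,j+1\}$ partition $\mathbb Z$: a site $k$ lies in $J_k$ if $H_k=0$, and in $J_{k-1}$ if $H_k=1$.

### A.2 One step of the scheme

**Lemma A.1 (Monotone data).** Let $d\ge0$.

1. If $H_j=1$ and $d_j'>0$, then $j-1$ is advancing. In particular, $d_{j-1}>0$ and $H_{j-2}=1$.
2. One has $|a_j|\le g_j$. Moreover, $g_j=0$ unless $d_{j-1}>0$ and $d_j>0$.
3. For every affine function $T$,
$$\sum_{k\in J_j}d_k'T(k)=d_jT(j+\nu)+\eta_j(T)-\eta_{j+1}(T).$$

*Proof.* We first show that $H_j=1$ implies
$$m_{j+1}=(1-\nu)d_j,\qquad e_{j-1}=e_{j+1}=0,\qquad e_j=\min(m_j+\tfrac12s_{j-1},d_j). \tag{5}$$

If $d_j=0$, then (4) gives $m_{j+1}=e_j=e_{j+1}=0$. The third argument of $e_{j-1}$ is $-2d_{j-1}\le0$, so $e_{j-1}=0$.

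If $j+1$ is advancing, then $\nu d_{j+1}>(1-\nu)d_j$. Hence $m_{j+1}=(1-\nu)d_j$ and $d_{j+1}>3d_j$. Also $d_{j+2}\le d_{j+1}$. The fourth argument of $e_{j-1}$ and the third argument of $e_{j+1}$ are therefore negative. The last two arguments of $e_j$ are at least $d_j$. This proves (5).

For part 1, equations (3) and (5) give
$$d_j'=s_{j-1}+2a_j=\max(0,\ s_{j-1}+2m_j-2d_j).$$
If this is positive, then $d_{j-1}\ge s_{j-1}>2(d_j-m_j)\ge d_j\ge0$. Thus $j-1$ is advancing.

For part 2, if $H_j=0$ then $g_j=G_j\ge|a_j|$. If $H_j=1$, then $G_j=s_{j-1}+a_j$, so $g_j=-a_j=e_j-m_j$, which is nonnegative by (5). If $d_{j-1}=0$, both expressions for $g_j$ vanish. If $d_j=0$, then $H_j=1$ and $a_j=0$, so again $g_j=0$.

For part 3, let $\Phi_j=G_jT(j)-a_j\partial_xT$. Using $G_{j+1}=\nu d_j+a_{j+1}-a_j$, we find
$$\Phi_j-\Phi_{j+1}=(d_j'-d_j)T(j)-\nu d_j\,\partial_xT=d_j'T(j)-d_jT(j+\nu).$$
Add $H_{j+1}d'_{j+1}T(j+1)-H_jd_j'T(j)$ to both sides. ∎

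For general data, write $d=d^+-d^-$ for the decomposition into positive and negative parts.

**Lemma A.2 (Separation of signs).** One has $a_j(d)=a_j(d^+)-a_j(d^-)$. The same identity therefore holds for $G_j$ and for $\Psi$.

*Proof.* The identity holds for $m_j$ by the definition of minmod, and hence for $s_j$. For $e_j$, it is trivial if $d_j=0$. By oddness we may assume $d_j>0$, so that $e_j(d^-)=0$.

If $d_{j-1}\le0$, the first argument of $e_j$ is nonpositive for both $d$ and $d^+$. If $d_{j+1}\le2d_j$, the same is true of the third argument. In these cases $e_j(d)=e_j(d^+)=0$.

Otherwise $d_{j-1},d_j,d_{j+1}$ are positive, and the first three arguments agree for $d$ and $d^+$. The fourth arguments either agree or both exceed $d_j$. Hence $e_j(d)=e_j(d^+)$. ∎

### A.3 Packets

Assume the hypothesis of part 2 of Theorem 2.1, with $K\ge1$, and let $V=\mathrm{TV}(u^0)$. Periodic data are treated as sequences on $\mathbb Z$. All the constructions below are then periodic.

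At time $0$, each site with $d^0_j\ne0$ forms a *packet*, whose sign is that of $d_j^0$. Let $B$ be a positive packet at time $n$. Compute $J_j$, $g_j$ and $\eta_j$ from $(d^n)^+$, and set
$$B^*=\Big\{k\in\bigcup_{j\in B}J_j:\ \Psi((d^n)^+)_k>0\Big\},\qquad B'=\{k\in B^*:\ d_k^{n+1}>0\}.$$
The packet becomes $B'$ at time $n+1$, and is discarded if $B'$ is empty. Negative packets are treated in the same way, with $-d$ in place of $d$.

**Lemma A.3 (Packets do not split).** At every time, the packets partition the support of $d^n$. Each consists of one site or two consecutive sites, and the surviving packets keep their initial order.

*Proof.* We argue by induction, writing the argument for positive packets. Suppose that $\Psi((d^n)^+)_k>0$. If $H_k=0$, then $k\in J_k$ and $d^n_k>0$. If $H_k=1$, then $k\in J_{k-1}$, and $d^n_{k-1}>0$ by Lemma A.1. The sets $B^*$ therefore partition the support of $\Psi((d^n)^+)$. By Lemma A.2, the sets $B'$ partition $\{k:d_k^{n+1}>0\}$.

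If $B=\{b\}$, then $B^*\subset\{b,b+1\}$. If $B=\{b,b+1\}$, then $B^*\subset\{b,b+1,b+2\}$. In the latter case, $b+2\in B^*$ forces $H_{b+2}=1$. Part 1 of Lemma A.1 then gives $H_b=1$, so $b\notin B^*$. This proves the claim on sizes.

Finally, let $B$ lie to the left of a packet $C$ of either sign, and suppose that both survive. Then
$$\max B'\le\max B+1\le\min C\le\min C'.$$
Since $B'$ and $C'$ are disjoint, their order is preserved. ∎

For a packet $B$, write $b=\min B$ and $\bar b=\max B+1$. Its mass is $w_B=\sum_{j\in B}|d^n_j|$. By part 2 of Lemma A.1, $g_b$ is nonzero only if a packet of the same sign ends at $b-1$. Likewise, $g_{\bar b}$ is nonzero only if one starts at $\bar b$. The total transfer at step $n$ is thus
$$\tau_n=\sum_Bg_b=\sum_Bg_{\bar b},$$
where each $g$ is computed with the sign of $B$.

**Lemma A.4 (Finite total transfer).** One has $\sum_{n\ge0}\tau_n\le(K-1)V$.

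*Proof.* Part 3 of Lemma A.1, with $T=1$, and Lemma A.2 give
$$w_{B'}\le w_B+g_b-g_{\bar b}. \tag{6}$$
Fix $N$ with $d^N\ne0$. It suffices to bound the sum up to any such $N$, since no transfer occurs once the increments vanish. We assign to each positive packet a rank in $\{0,\dots,K-1\}$, constant in time.

On the line, its rank is the number of initial packets to its right. In the periodic case, the increments sum to zero, so some negative packet $A$ survives until time $N$. The rank of $B$ is then the number of initial packets strictly between $B$ and the next translate of $A$ to its right.

Suppose that two positive packets occupy adjacent sites at a time $n\le N$. In the periodic case, no translate of $A$ lies between them. In both cases, by Lemma A.3, the left packet has the strictly larger rank. By (6), the nonnegative quantity
$$\sum_{B\text{ positive}}\operatorname{rank}(B)\,w_B$$
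therefore decreases at step $n$ by at least the contribution of positive packets to $\tau_n$. Its initial value is at most $(K-1)\sum_j(d_j^0)^+$. Apply the same argument to negative packets and add the two bounds. ∎

### A.4 Proof of Theorem 2.1

**Stability.** The scheme is conservative, with flux $\nu u_j+a_j$. The map $\Psi$ preserves nonnegativity and total mass. With
$$\gamma_k^n=\min\big(\Psi((d^n)^+)_k,\ \Psi((d^n)^-)_k\big),$$
Lemma A.2 gives
$$\mathrm{TV}(u^{n+1})=\mathrm{TV}(u^n)-2\sum_k\gamma_k^n. \tag{7}$$

If $d_{j-1}\ge0$, then $G_j(d)=G_j(d^+)$. Applying (4) to $d^+$, we obtain
$$0\le G_j\le s_{j-1}+m_{j-1}+\tfrac12s_{j-2}+m_j\le d_{j-1}+d_{j-2}^+.$$
Hence $\min(u_{j-2},u_{j-1})\le u_j'\le u_j$. The case $d_{j-1}\le0$ is symmetric. This proves part 1.

**A weak error bound.** Part 2 is trivial if $K=0$, so let $K\ge1$. Let $\varphi$ be a $C^2$ function with $|\partial_x^2\varphi|\le1$, periodic if the data are. For a nonzero positive measure $\alpha$, with mass $w$ and barycentre $x$, put $E_\psi(\alpha)=w\,\psi(x)$. Put $E_\psi(0)=0$.

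Let $x_B$ be the barycentre of a packet and $\epsilon_B$ its sign. Define
$$S_n=\sum_jd_j^n\,\varphi(j-n\nu),\qquad Q_n=\sum_B\epsilon_Bw_B\,\varphi(x_B-n\nu).$$
Each packet has variance at most $1/4$, so Taylor's formula gives
$$|S_n-Q_n|\le V/8. \tag{8}$$

Fix $n$ and let $\psi=\varphi(\cdot-(n+1)\nu)$. For a packet $B$, the measures
$$\alpha=\sum_{j\in B}|d_j^n|\,\delta_{j+\nu},\qquad\beta=\sum_{k\in B'}|d_k^{n+1}|\,\delta_k$$
are supported in $I=[b,b+2]$. The contribution of $B$ to $Q_{n+1}-Q_n$ is $\epsilon_B(E_\psi(\beta)-E_\psi(\alpha))$.

For $0\le t<1$, the derivative of $E_\psi((1-t)\alpha+t\beta)$ in $t$ is $\int T_t\,d(\beta-\alpha)$. Here $T_t$ is the tangent line to $\psi$ at the barycentre of $(1-t)\alpha+t\beta$. Let $T=\int_0^1T_t\,dt$. This function is affine, and on $I$ it satisfies
$$|T-\psi|\le2,\qquad|\partial_xT-\partial_x\psi|\le2.$$
Summing part 3 of Lemma A.1 over $j\in B$, and subtracting the cancelled masses, gives
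$$E_\psi(\beta)-E_\psi(\alpha)=\eta_b(T)-\eta_{\bar b}(T)-\sum_{k\in B^*}\gamma^n_kT(k).$$

Since $|a_j|\le g_j$, replacing $T$ by $\psi$ changes the right-hand side by at most
$$4g_b+4g_{\bar b}+2\sum_{k\in B^*}\gamma_k^n.$$
After this replacement, the signed sum over all packets is zero. Indeed, the terms $\eta_j(\psi)$ cancel between adjacent packets of the same sign. Each nonzero term $\gamma_k^n\psi(k)$ occurs for exactly one positive packet and one negative packet. Consequently,
$$|Q_{n+1}-Q_n|\le8\tau_n+4\sum_k\gamma_k^n.$$
Lemma A.4, (7) and (8) now yield, for every $n$,
$$|S_n-S_0|\le8(K-1)V+2V+V/4\le8KV. \tag{9}$$

**The $L^1$ bound.** Let $W=U^n(\cdot+n\nu)-U^0$. Then $\mathrm{TV}(W)\le2V$. On the line, $W$ has compact support, and in the periodic case it has mean zero. Integration by parts gives $\int W\partial_x\varphi=S_0-S_n$. By (9) and approximation,
$$\Big|\int Wf\Big|\le8KV\operatorname{Lip}(f) \tag{10}$$
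for every Lipschitz $f$. In the periodic case, $f$ is periodic, and we subtract its mean before taking a primitive.

Let $A_r$ denote the centred moving average over an interval of length $r$. Then
$$\|W-A_rW\|_{L^1}\le\tfrac r4\mathrm{TV}(W)\le\tfrac{rV}2.$$
The function $f=A_r\operatorname{sign}(A_rW)$ has Lipschitz constant at most $2/r$. Hence (10) gives $\|A_rW\|_{L^1}\le16KV/r$. Taking $r=\sqrt{32K}$, we obtain
$$\|W\|_{L^1}\le2\sqrt{8K}\,V\le6\sqrt K\,V.$$
Restoring $\Delta x$ proves part 2.

For part 3, we have $K\le\ell/\Delta x$ and $\mathrm{TV}(u^0)\le\mathrm{TV}(u_0)$. Moreover,
$$\|U^0-u_0\|_{L^1}\le\Delta x\,\mathrm{TV}(u_0)\le\sqrt{\ell\Delta x}\,\mathrm{TV}(u_0).$$
The triangle inequality concludes the proof. ∎

## B Details on the lower bounds

### B.1 Proof of Theorem 3.1

**The linear regime.** Let $\lambda=\min(\nu,1-\nu)$. Since $\nu\ne1/2$, there is a neighbourhood of $1$ with the following property. If all increments are positive and all ratios $d_{j+1}/d_j$ lie in it, then the scheme reduces to
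$$
d_j'=\begin{cases}(1+\lambda)d_j-\lambda d_{j+1},&\nu<1/2,\\(1+\lambda)d_{j-1}-\lambda d_{j-2},&\nu>1/2.\end{cases}\tag{11}
$$
For (2), this uses $e_j=0$, which follows from $d_{j+1}\le2d_j$. In the frame moving at the exact speed, the symbol of (11) is
$$\omega(\theta)=e^{\pm i\lambda\theta}\big(1+\lambda-\lambda e^{\pm i\theta}\big),$$
with the upper sign for $\nu<1/2$. Near zero, $\log\omega$ is analytic and equals $\kappa\theta^2+O(\theta^3)$, where $\kappa=\lambda(1+\lambda)/2>0$.

**The initial datum.** For $\mu\in C^2([-1,1])$, define
$$\rho[\mu](x)=\int_{-1}^1(1-|\xi|)^2\mu(\xi)e^{i\xi x}\,d\xi.$$
Direct integration gives $\rho[1]=4(x-\sin x)/x^3=\partial_xu_0$. This function is bounded above and below by positive multiples of $(1+x^2)^{-1}$.

The second distributional derivative of $(1-|\xi|)_+^2\mu(\xi)$ is a measure of mass at most $C\|\mu\|_{C^2}$. Integrating by parts twice therefore gives
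$$|\rho[\mu](x)|\le C\|\mu\|_{C^2}\,\rho[1](x)\qquad(x\in\mathbb R). \tag{12}$$

**Part 1.** Write $h=\Delta x$. Starting from the cell averages of $u_0$, the linear recursion (11) produces
$$d_j^n=h\,\rho[\mu_n]\big((j-n\nu)h\big),\qquad\mu_n(\xi)=\Big(\frac{\sin(h\xi/2)}{h\xi/2}\Big)^2\omega(h\xi)^n.$$
For small $h$ and $nh^2\le1$, the expansion of $\log\omega$ gives
$$\|\mu_n-e^{\kappa nh^2\xi^2}\|_{C^2}\le Ch.$$

Let $0<\sigma\le1/10$ and $nh^2\le\sigma$. By (12), the ratio $\rho[\mu_n]/\rho[1]$ is uniformly within $C(\sigma+h)$ of $1$. Applying (12) to $\mu=e^{ih\xi}-1$ also gives $\rho[1](x+h)/\rho[1](x)=1+O(h)$, uniformly in $x$.

Fix $\sigma$ sufficiently small. For all small $h$, the linear solution then stays in the regime (11) until $n_h=\lfloor\sigma/h^2\rfloor$. By induction, it coincides with the solution of the nonlinear scheme up to that step.

As $h\to0$, the function $\rho[\mu_{n_h}]$ converges uniformly to $\rho_*=\rho[e^{\kappa\sigma\xi^2}]$, which differs from $\rho[1]$. Choose a smooth compactly supported $\varphi$ with $\int(\rho_*-\rho[1])\varphi\ne0$. Set $W_h=U^{n_h}(\cdot+n_h\nu h)-u_0$. Convergence of Riemann sums gives
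$$-\int W_h\,\partial_x\varphi\ \longrightarrow\ \int(\rho_*-\rho[1])\,\varphi\ne0 .$$
The $L^1$ norm of $W_h$ on the support of $\varphi$ is therefore bounded away from zero. This proves part 1.

**Part 2.** Given a large $L$, take the sequence $u^0$ above with $h=L^{-1/2}$. Keep its entries for $-L/2<j\le L/2$ and extend them periodically. Let $v_0$ be the corresponding step function on cells of size $\Delta x=\ell/L$. Its total variation is at most $2\,\mathrm{TV}(u_0)$.

At step $n_h\le L/10$, the cells tested by $\varphi$ depend only on initial entries with $|j|\le4n_h+O(\sqrt L)$. For large $L$, these entries have not been changed. Replacing $u_0$ by its cell averages changes the error in part 1 by $O(h)$. The error is thus at least a positive constant when cells have size $h$. Rescaling multiplies it by $\Delta x/h=\sqrt{\ell\Delta x}$. ∎

### B.2 Proof of Theorem 3.2

Let $\theta_k=2\pi k/L$ and $\tilde z(\theta)=\sum_jz_je^{-ij\theta}$. It suffices to find $k\in\{1,\dots,q\}$ such that every orbit $(z^n)$ satisfies
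$$y_N:=\frac1N\sum_{n<N}e^{in\nu\theta_k}\,\tilde z^n(\theta_k)\longrightarrow0. \tag{13}$$
Indeed, $D$ acts on this mode by a fixed row vector. The cross term in the squared error then has time average zero. The squared cosine has spatial mean $1/2$, because $0<2k<L$.

Since $F$ is nonexpansive and has one bounded orbit, all its orbits are bounded.

**The cases $p=1$ and $p=\infty$.** Every bounded orbit of a nonexpansive self-map of a finite-dimensional space with a polyhedral norm converges to a periodic orbit. See Akcoglu and Krengel (1987) for $\ell^1$, and Lemmens and Nussbaum (2012, Chapter 4) in general. As $\nu$ is irrational, $e^{i\nu\theta_1}$ is not a root of unity. Hence (13) holds with $k=1$.

**The case $1<p<\infty$.** We use the classical fact that the limiting dynamics are affine (compare Dafermos and Slemrod, 1973), and recall the argument.

By the Arzelà–Ascoli theorem, the limit points of $(F^n)$ for locally uniform convergence form a nonempty compact semigroup. This semigroup contains an idempotent $P=\lim F^{n_l}$, with $n_l\to\infty$. The map $P$ commutes with $F$ and with translations. Its fixed set $\Omega$ is convex, because $P$ is nonexpansive and the norm is strictly convex.

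On $\Omega$, the maps $F^{n_l}$ converge to the identity. Thus $F$ maps $\Omega$ isometrically into itself, and is affine there by strict convexity. For any $z$, the quantity $\|F^nz-F^nPz\|$ is nonincreasing and tends to zero along $(n_l)$. It therefore suffices to prove (13) for orbits in $\Omega$.

The function $f$ is affine on the convex set of stencils that occur in $\Omega$. Extend this affine function to all stencils. On $\Omega$, the map $F$ then agrees with a convolution of range $R$ plus a spatially constant term. For $1\le k\le q$, it follows that
$$\tilde z^{n+1}(\theta_k)=A(\theta_k)\,\tilde z^n(\theta_k),$$
where $A$ is an $M\times M$ matrix of trigonometric polynomials of degree at most $R$. Expanding the determinant gives
$$\det\big(A(\theta_k)-e^{-i\nu\theta_k}I\big)=\sum_{a=0}^M\ \sum_{|b|\le R(M-a)}c_{ab}\,\zeta_{ab}^{\,k},\qquad\zeta_{ab}=e^{2\pi i(b-a\nu)/L}.$$

This sum has $q$ terms. One has $c_{M0}=(-1)^M$, and $\zeta_{M0}$ differs from every other $\zeta_{ab}$ because $\nu$ is irrational. After grouping equal bases, the Vandermonde determinant shows that the sum cannot vanish for all $k=1,\dots,q$.

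Choose $k$ for which it is nonzero. Then $e^{i\nu\theta_k}A(\theta_k)-I$ is invertible, and
$$\big(e^{i\nu\theta_k}A(\theta_k)-I\big)y_N=\frac{e^{iN\nu\theta_k}\tilde z^N(\theta_k)-\tilde z^0(\theta_k)}N\longrightarrow0.$$
This proves (13). ∎
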